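# Termination of Damped Newton-Like Methods on a Grid

Claude

*Autonomous unpublished manuscript*

**Summary.** A Newton-like method whose iterates are rounded may cycle for ever near the solution. We determine how much damping excludes this, for a fixed iteration matrix and rounding to the nearest point of a uniform grid. Among systems of $n$ equations with a fixed euclidean contraction factor $0<\sigma<1$, the critical damping factor is $n^{-\arcsin\sigma/\arccos\sigma+o(1)}$. For linear systems a power of $n$ is also needed, and we determine its exponent to first order in $\sigma$.

## 1. Introduction

Let $F\colon\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with jacobian matrix $J$. To solve

$$F(x)=0 \tag{1.1}$$

we take a fixed nonsingular approximation $M$ to $J$ and a damping factor $0<\omega\le1$, and compute

$$x_{k+1}=fl\big(x_k-\omega M^{-1}F(x_k)\big),\qquad x_0\in\mathbb Z^n. \tag{1.2}$$

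Here $fl$ rounds each component to a nearest integer. After scaling, this describes fixed-point storage of the iterates. It also describes floating-point storage as long as no component changes its exponent, if each component is measured in units of its last place. We use the euclidean norm and assume that, for some $0<\sigma<1$,

$$\|I-M^{-1}J(x)\|\le\sigma\quad\text{for all }x. \tag{1.3}$$

Thus $\psi(x)=x-M^{-1}F(x)$ has Lipschitz constant $\sigma$, and (1.1) has a unique solution $z$.

Bus [2] bounds the contraction factor of a Newton-like method by his solvability number. His Theorem 3.5 states that the computed sequence converges if this number is less than one. A sequence of machine numbers converges only if it *terminates*, that is, becomes constant, and his estimates give only that it stays near $z$. Indeed, for $n=1$, $F(x)=x-\frac12$, $M^{-1}=1+\sigma$ and $\omega=1$, the iterates starting at $0$ alternate between $0$ and $1$, however small $\sigma$ is.

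We ask how much damping makes the assertion of convergence true. Put

$$\alpha_0=\frac2\pi\arcsin\sigma,\qquad \mu=\frac{\alpha_0}{1-\alpha_0}=\frac{\arcsin\sigma}{\arccos\sigma}. \tag{1.4}$$

Fix $\sigma$ and a small $\varepsilon>0$, and let $n$ be large. We prove the following.

1. If $\omega\le n^{-\mu-\varepsilon}$, then (1.2) terminates for every system satisfying (1.3) and every starting point.
2. If $\omega=n^{-\mu+\varepsilon}$, then it cycles for some smooth system satisfying (1.3).
3. If $\omega=n^{-\alpha_0+\varepsilon}$, then it cycles even for a linear system satisfying (1.3) whose solution is a grid point.

That rounded contractions end in a cycle near the solution goes back to Urabe [11]; Martyn [9] is a recent study of these cycles. Descloux [4] examines the rounding of the final addition in a scalar iteration. Later analyses of Newton's method in finite precision, such as [10] and [1], bound the rate and the limiting accuracy. For stochastic rounding and symmetric linear systems, Kim and Park [6] show that reaching the solution can take exponentially long. We know of no earlier determination of how the damping needed for termination depends on the dimension.

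Section 2 uses a multiplier of the kind introduced by Zames and Falb [12]. Frequency-domain tests for round-off cycles are classical in the theory of digital filters [3]. Such tests ask for an inequality at all frequencies. Ours fails at high frequencies, and we use it instead to bound the regularity of a hypothetical cycle. Sections 3 and 4 show that the resulting exponent cannot be improved. The building blocks there are motions of the play operator of hysteresis theory [8]. The device of prescribing a cycle and then interpolating a problem through it is known from optimization [5].

## 2. Analysis of Damped Newton-Like Methods

**Definition 2.1.** The *critical damping factor* $\omega_*(n,\sigma)$ is the infimum of the $\omega\in(0,1]$ for which (1.2) fails to terminate for some $x_0$ and some $F,M$ satisfying (1.3). Ties may be broken arbitrarily. If only affine $F$ are admitted, we write $\omega_{\rm lin}(n,\sigma)$.

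Throughout, $D=1/\omega$. In this section $D\ge6$, and we allow an arbitrary error $e_k$ of norm at most one in the undamped correction:

$$x_{k+1}=fl(x_k+\omega g_k),\qquad g_k=\psi(x_k)-x_k+e_k,\qquad\|e_k\|\le1. \tag{2.1}$$

For sequences of period $p$ in $\mathbb R^n$ write $\langle u,v\rangle=p^{-1}\sum_{k=0}^{p-1}u_k\cdot v_k$ and $u_k=\sum_\theta\hat u(\theta)e^{ik\theta}$, where $\theta$ runs over the multiples of $2\pi/p$ in $(-\pi,\pi]$. Define

$$\mathcal E_\beta(u)=\sum_{\theta\ne0}r(\theta)^\beta\|\hat u(\theta)\|^2,\qquad r(\theta)=|1-e^{i\theta}|.$$

For $0<b<1$ and $|y|\le1$, the binomial series gives

$$(1-y)^b=\sum_{l\ge1}c_l(1-y^l),\qquad c_l\ge0,\quad\sum c_l=1. \tag{2.2}$$

**Lemma 2.2.** *If $x$ is periodic and $0<\beta<2$, then $\mathcal E_\beta(\psi(x))\le\sigma^2\mathcal E_\beta(x)$.*

*Proof.* Use (2.2) with $y=\cos\theta$ and $b=\beta/2$. Since $\cos^l\theta$ is a convex combination of the functions $\cos d\theta$, we get $r(\theta)^\beta=\sum_d a_d|1-e^{id\theta}|^2$ with $a_d\ge0$. Hence $\mathcal E_\beta(u)=p^{-1}\sum_{k,d}a_d\|u_{k+d}-u_k\|^2$, and the Lipschitz condition applies term by term. □

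Suppose that a sequence (2.1) does not terminate. It is bounded, because

$$\|x_{k+1}-z\|\le(1-\omega(1-\sigma))\|x_k-z\|+\omega+\tfrac12\sqrt n. \tag{2.3}$$

Delete the steps at which it does not move, take the part between two visits to one point, and continue this part periodically. We obtain a periodic solution of (2.1) all of whose steps $s_k=x_{k+1}-x_k$ are nonzero. Thus $\nu=\langle s,s\rangle\ge1$. Taking maxima over a period in (2.3) gives $\|x_k-z\|\le D\sqrt n/(1-\sigma)$, so that

$$\mathcal E_0(x)\le\frac{nD^2}{(1-\sigma)^2}\,\nu. \tag{2.4}$$

Since $s_k$ is a grid point nearest to $\omega g_k$, we have

$$\|s_k\|^2-\|y\|^2\le2\omega\,(s_k-y)\cdot g_k\qquad(y\in\mathbb Z^n). \tag{2.5}$$

Take $y=0$ and average over $k$. Periodicity gives $\langle s,x\rangle=-\nu/2$. Also $\langle s,e\rangle\le\sqrt\nu\le\nu$, and $\langle s,\psi(x)\rangle\le\sigma\mathcal E_1(x)$ by the Cauchy–Schwarz inequality and Lemma 2.2. Hence $(D-3)\nu\le2\sigma\mathcal E_1(x)$, and therefore

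$$D\nu\le4\sigma\,\mathcal E_1(x). \tag{2.6}$$

Next take $y=s_{k+d}$ in (2.5). With $(Su)_k=u_{k-1}$, averaging gives $\langle s,(I-S^d)g\rangle\ge0$. Let $\alpha_0<\alpha<1$ and $Z=(I-S)^\alpha$. By (2.2), $\langle s,Zg\rangle\ge0$. Using Lemma 2.2 and $\|Z\|\le2$, we obtain

$$\langle s,Zx\rangle\le\langle s,Z\psi(x)\rangle+\langle s,Ze\rangle\le\sigma\,\mathcal E_{1+\alpha}(x)+2\nu .$$

On the left, the coefficient of $\|\hat x(\theta)\|^2$ is

$$-\operatorname{Re}(1-e^{-i\theta})^{1+\alpha}=r^{1+\alpha}\sin\Big(\frac{\pi\alpha}2-\frac{1+\alpha}2|\theta|\Big)\ge r^{1+\alpha}\sin\frac{\pi\alpha}2-\pi r^2,$$

because $|\theta|\le\pi r/2$ and $r^\alpha\le2$. As $\mathcal E_2(x)=\nu$, it follows that

$$\Big(\sin\frac{\pi\alpha}2-\sigma\Big)\mathcal E_{1+\alpha}(x)\le6\nu. \tag{2.7}$$

These estimates give a condition for termination.

**Theorem 2.3.** *Assume (1.3), and let $\alpha_0<\alpha<1$. If $D=1/\omega\ge6$ and*

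$$D^{1-\alpha}>\frac{6\,(4\sigma)^{1+\alpha}\,n^\alpha}{(\sin\frac{\pi\alpha}2-\sigma)(1-\sigma)^{2\alpha}}, \tag{2.8}$$

*then every sequence (2.1) terminates, at a point $x^*$ with $\|x^*-z\|\le(1+\frac12D\sqrt n)/(1-\sigma)$.*

*Proof.* Hölder's inequality gives $\mathcal E_1^{1+\alpha}\le\mathcal E_{1+\alpha}\mathcal E_0^\alpha$. If a sequence did not terminate, substituting (2.4), (2.6) and (2.7) would contradict (2.8). The error bound follows from (2.3). □

The theorem also covers relative errors in the correction, as considered in [2]. Suppose $\|e_k\|\le\delta\|M^{-1}F(x_k)\|$ with $\delta<\omega(1-\sigma)/(2\sqrt n)$. Then $\|e_k\|\le2\delta\|x_k-z\|$, and the argument for (2.3) gives $\limsup\|x_k-z\|\le D\sqrt n/(1-\sigma)$. So $\|e_k\|\le1$ for all large $k$.

## 3. Periodic Motions of One Component

We now prescribe the motion $x_k$ of a single component, together with the values $w_k$ that the corresponding component of $\psi$ is to take. We shall mix motions on many time scales so that, on average, $w$ is smaller than $\sigma x$ at every frequency that occurs.

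Fix $0<\alpha<\alpha_0$, a number $\rho$ with $\sin(\pi\alpha/2)<\rho<\sigma$, and $0<\eta<\min(\alpha,\frac13)$. Put $a=\alpha-\eta$. The positive constants $c,C$ depend only on these data. We write $\mathbf e(t)=e^{2\pi it}$ and, for functions on $\mathbb R$, $\hat f(u)=\int f(t)\mathbf e(-ut)\,dt$.

Two shapes are needed: a short advance and a closed loop.

**Lemma 3.1.** *There are Lipschitz functions $0\le V\le U\le1$ on $\mathbb R$, with derivatives of bounded variation, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, such that $U$ is nondecreasing, $V=U$ in a neighbourhood of the support of $U'$, and*

$$\int_0^\infty u^{\alpha-1}q(u)\,du>0,\qquad q=\rho^2|\widehat{U'}|^2-|\widehat{V'}|^2. \tag{3.1}$$

*Proof.* For real $f$, the integral $\int_0^\infty u^{\alpha-1}|\hat f(u)|^2du$ is a fixed positive multiple of the Riesz energy

$$\mathcal I(f)=\iint f(s)f(t)|s-t|^{-\alpha}\,ds\,dt.$$

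Let $\gamma=\alpha/2$, and let $f(t)=t^{\gamma-1}$ on $[1,R]$ and $f=0$ elsewhere. Let $f_0$ be constant on $[R,2R]$ and zero elsewhere, with the same integral as $f$. Define $U,V$, vanishing near $-\infty$, by

$$U'(t)=f(-t),\qquad V'(t)=f(-t)-\cos(\pi\gamma)\,\big(f(t)-f_0(t)\big).$$

As $R\to\infty$ we have $\mathcal I(f_0)=O(1)$, and the substitution $s=yt$ gives

$$\frac1{\log R}\iint \frac{f(s)f(t)}{|s\mp t|^{2\gamma}}\,ds\,dt\to\int_0^\infty\frac{y^{\gamma-1}\,dy}{|1\mp y|^{2\gamma}}.$$

In terms of the beta function, the two limits are $2B(\gamma,1-2\gamma)$ and $B(\gamma,\gamma)$. By the reflection formula the second is $\cos\pi\gamma$ times the first. Therefore $\mathcal I(V')/\mathcal I(U')\to1-\cos^2\pi\gamma<\rho^2$. Take $R$ large, and rescale the argument and the values. □

If $f(t+\frac12)=-f(t)$ and $j$ is odd, put $f^\#(j)=\int_0^{1/2}f'(t)\mathbf e(-jt)\,dt$.

**Lemma 3.2.** *For each $\varepsilon>0$ there are a number $\Lambda>0$ and Lipschitz functions $X,W$ with the following properties. Both functions change sign under translation by $\frac12$, their derivatives have bounded variation on $[0,1]$, and $X(0)=0$. Moreover $|W-X|\le1$, and $W-X=\pm1$ in a neighbourhood of the closure of $\{\pm X'>0\}$. Finally, for odd $j>0$, the numbers $Q_j=\Lambda(\rho^2|X^\#(j)|^2-|W^\#(j)|^2)$ satisfy*

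$$Q_j\ge1/\varepsilon\quad(j\le1/\varepsilon),\qquad Q_j\ge-\varepsilon j^{-\alpha}\quad(\text{all }j). \tag{3.2}$$

*Proof.* Choose $\alpha/2<\gamma<\frac12$ such that $\varphi=\pi\gamma$ satisfies $\sin\varphi<\rho$. We use the derivative of the Schwarz–Christoffel map onto a rhombus:

$$h(u)=(1-u)^{\gamma-1}(1+u)^{-\gamma},\qquad\Psi(t)=-ie^{i\varphi/2}\,\mathbf e(t)\,h(\mathbf e(2t)).$$

The Taylor coefficients of $h'/h$ are $1-\gamma-(-1)^l\gamma>0$, so those of $h$ are positive. Since $h$ lies in the Hardy space $H^1$, the Fourier coefficient $\Psi_j$ is nonzero exactly when $j$ is positive and odd. Directly from the formula, $\arg\Psi=0$ on $(0,\frac14)$ and $\arg\Psi=\varphi$ on $(\frac14,\frac12)$.

Put provisionally $X'=\operatorname{Im}\Psi$ and $W'=\sin\varphi\,\operatorname{Re}(e^{-i\varphi}\Psi)$. Then $|W^\#(j)|=\sin\varphi\,|X^\#(j)|$, and

$$X'=0<W'\ \text{ on }(0,\tfrac14),\qquad X'=W'>0\ \text{ on }(\tfrac14,\tfrac12).$$

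Now replace both derivatives by zero within a small distance $\delta$ of $\frac14\mathbb Z$. Near a point $t_0\in\frac14\mathbb Z$, the function $|\Psi(t)|=|2\sin2\pi t|^{\gamma-1}|2\cos2\pi t|^{-\gamma}$ is monotone on each side and is at most $C|t-t_0|^{\gamma-1}$. Estimate the removed part directly for $|t-t_0|\le1/j$, and by the second mean value theorem elsewhere. The coefficients change by at most $C\min(\delta,1/j)^\gamma$. After the change, therefore,

$$\rho^2|X^\#(j)|^2-|W^\#(j)|^2\ge c|\Psi_j|^2-C\delta^{2\gamma-\alpha}j^{-\alpha}.$$

Choosing first $\Lambda$ large and then $\delta$ small gives (3.2).

Take the primitives that change sign under translation by $\frac12$. Then $W-X$ increases on $[0,\frac14]$ from a value $-L$ to $L$, and equals $L$ on $[\frac14-\delta,\frac12+\delta]$. Divide $X,W$ by $L$, multiply $\Lambda$ by $L^2$, and translate so that $X(0)=0$. □

We pass to discrete time. Let $D$ be large, and define $H,N,p$ by

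$$D=2H+1,\qquad N^\alpha=H\log H,\qquad p=4\lceil N^{1+\eta}\rceil.$$

As $D\to\infty$,

$$p=D^{(1+\eta)/\alpha+o(1)},\qquad H/p\to0,\qquad Hp^{-a}\to\infty. \tag{3.3}$$

A sequence is called *antiperiodic* if $y_{k+p/2}=-y_k$. For such a sequence and odd $j$ with $0<j<p/2$, put

$$y^\#(j)=H^{-1}\sum_{k=0}^{p/2-1}(y_{k+1}-y_k)\,\mathbf e(-jk/p).$$

A shift of $y$ does not change $|y^\#(j)|$.

**Definition 3.3.** An *orbit* is a pair of antiperiodic sequences $x_k\in\mathbb Z$, $w_k\in\mathbb R$ such that

$$|w_k-x_k-D(x_{k+1}-x_k)|\le D/2. \tag{3.4}$$

Thus $x_{k+1}$ is an integer nearest to $x_k+\omega(w_k-x_k)$.

Suppose that $X_k,W_k$ are real antiperiodic sequences with $X_0\in\mathbb Z$, and that for $1\le k\le p/2$

$$\begin{gathered}|X_k-X_{k-1}|\le1,\qquad|W_k-X_k|\le H,\\ W_k-X_k=\pm H\quad\text{if }\pm(X_k-X_{k-1})>0.\end{gathered} \tag{3.5}$$

Put $x_k=\lfloor X_k+\frac12\rfloor$ for $0\le k\le p/2$, continued antiperiodically, and $w_k=W_{k+1}$. This is an orbit. Indeed, for $0\le k<p/2$ the step $s_k=x_{k+1}-x_k$ is $0$ or $\pm1$, and if nonzero it has the sign of $X_{k+1}-X_k$. The expression inside the modulus in (3.4) is

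$$(W_{k+1}-X_{k+1}-2Hs_k)+(X_{k+1}-x_{k+1}),$$

and its two terms are at most $H$ and $\frac12$ in modulus.

**Theorem 3.4.** *For all large $D$ there are a random orbit $(x,w)$ and random variables $0\le P_j\le|x^\#(j)|^2$ such that, with $Y_j=\rho^2P_j-|w^\#(j)|^2$, the following hold for odd $0<j<p/2$:*

a) *$\mathbb EY_j\ge cj^{-\alpha}$.*

b) *Always $|Y_j|\le C$. With probability at least $1-p^{-3}$, $|Y_j|\le Cj^{-a}\log^2p$.*

c) *Always $|x_{k+d}-x_k|+|w_{k+d}-w_k|\le CH(d/p)^a$ for all $k$ and $1\le d\le p/2$.*

*Proof. Step 1: trains of advances.* Take a pair of shapes $U,V$, a positive integer $A$, an even integer $m>0$, and a length $\tau\le\ell=\lfloor p/(8m)\rfloor$. Let $k_1=0$, and let the gaps $k_{i+1}-k_i$ be independent and uniform on $\{\ell,\dots,2\ell-1\}$. For $0\le k\le p/2$ define

$$X_k=-\frac{mA}2+A\sum_{i=1}^mU\Big(\frac{k-k_i}\tau\Big),$$

$$W_k=H-\frac{mA}2+A\sum_{i=1}^mV\Big(\frac{k-k_i}\tau\Big)-2H\max\Big(0,\frac{4k}p-1\Big).$$

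The advances do not overlap and are finished by time $p/4$. The values at $0$ and $p/2$ are opposite, so both sequences extend antiperiodically. We use two types of train.

*Type I* depends on a scale $v\in[1/N,v_0]$, where $v_0^{1-a}=1/64$. Its shapes come from Lemma 3.1, and

$$\tau=vp,\qquad A=\lceil Hv^a\rceil,\qquad m=2\lceil v^{-a}\rceil.$$

Here $p/(8m)\ge pv^a/32\ge2\tau$, so $\tau\le\ell$. Uniformly in $v$ we have $A\to\infty$, $\tau\to\infty$ and $A/\tau\le1/\log H$.

*Type II* has $U(t)=V(t)=\min(1,\max(0,t))$, $A=1$, $m=2\lceil H\rceil$ and $\tau=\ell\to\infty$.

In both cases $A\le2H$ and $mA\le8H$. If $X_k>X_{k-1}$, then $(k-k_i)/\tau$ lies within $1/\tau$ of the support of $U'$ for the advance $i$ in progress. For large $D$ we have $V=U$ there. Thus (3.5) holds, and each train gives an orbit.

Within a half-period, an interval of length $d$ meets at most $2+d/\ell$ advances. Since $A/\ell\le CH/p$, the increments in c) are at most

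$$C\big(1+A\min(1,d/\tau)+Hd/p\big).$$

For type I, $A\min(1,d/\tau)\le A(d/\tau)^a\le2H(d/p)^a$. For type II, $A=1$. With (3.3) this proves c) for all trains.

*Step 2: the transform of a train.* With $T_j=\sum_{i=1}^m\mathbf e(-jk_i/p)$ we have

$$x^\#(j)=\frac AHT_jb_j,\qquad W^\#(j)=\frac AHT_jb'_j+O(1/j). \tag{3.6}$$

Here $b_j$ and $b_j'$ are the sums $\sum_{k\in\mathbb Z}(y_{k+1}-y_k)\mathbf e(-jk/p)$ for $y_k=A^{-1}\lfloor AU(k/\tau)+\frac12\rfloor$ and for $y_k=V(k/\tau)$ respectively. The remainder comes from the last term of $W_k$. Monotonicity of $U$ and summation by parts give

$$|b_j|\le1,\qquad|b_j'|\le C\min\big(1,p/(\tau j)\big). \tag{3.7}$$

For type II, $|b_j|=1$, since each advance rounds to a single unit step. For type I and any fixed $K$,

$$b_j=\widehat{U'}(vj)+o(1),\qquad b'_j=\widehat{V'}(vj)+o(1)\qquad\text{uniformly for }vj\le K. \tag{3.8}$$

Indeed, replacing the sums by integrals costs $O(K/\tau)$, and summation by parts shows that the rounding costs $O(K/A)$.

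To estimate $T_j$, put $\chi=\mathbb E\,\mathbf e(-jk_2/p)$ and $y=j\ell/p$. Then

$$|\chi|=\frac{|\sin\pi y|}{\ell\sin(\pi y/\ell)}\le\frac1{2y},\qquad|1-\chi|\ge c\min(1,y).$$

For $y\ge\frac18$ the second inequality follows from the formula for $|\chi|$, as $\ell$ is large. For $y\le\frac18$ it follows from $|\operatorname{Im}\chi|\ge\sin2\pi y$. Hence $|\chi|/|1-\chi|\le C/y\le Cm/j$, and

$$\mathbb E|T_j|^2=m+2\operatorname{Re}\sum_{i=1}^{m-1}(\chi+\dots+\chi^i)=m+O(m^2/j). \tag{3.9}$$

With $\zeta_i=\mathbf e(-jk_i/p)$ we also have

$$(1-\chi)T_j=\sum_{i=1}^m(\zeta_{i+1}-\chi\zeta_i)+\zeta_1-\zeta_{m+1}.$$

The summands are martingale differences of modulus at most $\min(2,2\pi y)\le C|1-\chi|$. By Azuma's inequality, with probability at least $1-p^{-3}$,

$$|T_j|\le C(\sqrt m\log p+m/j). \tag{3.10}$$

Let $K$ be a constant, to be fixed in Step 3. Put $P_j=0$ for type I when $vj>K$, and $P_j=|x^\#(j)|^2$ for all other trains. The bound $|Y_j|\le C$ follows from $|T_j|\le m$. On the event (3.10), the quantity $(A/H)^2|T_j|^2$ is at most $C(v^a\log^2p+j^{-2})$ for type I, and at most $C(H^{-1}\log^2p+j^{-2})$ for type II. Now b) follows from (3.6) and (3.7), because $v^a\min(1,(vj)^{-2})\le j^{-a}$ and $H^{-1}\le j^{-a}$.

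*Step 3: mixing the trains.* By (3.6) and (3.9), each train satisfies

$$\mathbb EY_j=\frac{mA^2}{H^2}\big(\rho^2|b_j|^2-|b_j'|^2\big)+O(1/j),$$

where the term $\rho^2|b_j|^2$ is omitted for type I when $vj>K$.

Give type I the weight $v^{\alpha-1}H^2/(mA^2)\,dv$. This is at most $v^{\eta-1}dv$, so its total mass is bounded. Substitute $u=vj$ and use (3.7) and (3.8). For $j\ge K/v_0$, the weighted contribution of type I to $\mathbb EY_j$ is at least

$$j^{-\alpha}\Big(\int_0^Ku^{\alpha-1}q(u)\,du-CK^{\alpha-2}-o(1)\Big)-CN^{-\alpha}-\frac Cj,$$

with $C$ independent of $K$. The term $CN^{-\alpha}$ accounts for the missing scales $v<1/N$. By (3.1) we can fix $K$ so that the bracket exceeds a positive constant for large $D$.

Give type II weight $1$. For it $|b_j|=1$ and $|b'_j|^2\le Cm/j$, so it contributes at least $\rho^2/H-C/j$. This absorbs $CN^{-\alpha}=o(1/H)$. Since $\alpha<1$, there are positive constants $c_0,C_0,j_0$ such that the two types together contribute at least $c_0j^{-\alpha}$ for $j\ge j_0$, and at least $-C_0$ for all $j$.

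*Step 4: the lowest frequencies.* Apply Lemma 3.2 with $\varepsilon=\min\{1/j_0,\ c_0/4,\ 1/(C_0+2)\}$. The sequences $X_k=HX(k/p)$ and $W_k=HW(k/p)$ satisfy (3.5) for large $D$. We add their orbit to the mixture with weight $\Lambda$. Its increments are at most $C(1+Hd/p)$, so c) holds.

Summation by parts gives $|w^\#(j)|\le C/j$. Fix $j_1\ge1/\varepsilon$ such that $\Lambda|w^\#(j)|^2\le\varepsilon j^{-\alpha}$ for $j>j_1$. Put $P_j=|x^\#(j)|^2$ for $j\le j_1$, and $P_j=0$ otherwise. For the finitely many $j\le j_1$ we have $\Lambda Y_j\to Q_j$ as $D\to\infty$. In particular b) holds.

By (3.2), the total weighted contribution is now at least $1$ for $j<j_0$, and at least $\frac12c_0j^{-\alpha}$ for $j\ge j_0$. Dividing by the total weight, which is bounded, gives a probability distribution satisfying a). □

## 4. The Existence of Cycles

We assemble independent orbits into one system. We use Kirszbraun's theorem [7]: a map from a subset of euclidean $\mathbb R^n$ into $\mathbb R^n$ with Lipschitz constant $\sigma$ extends to all of $\mathbb R^n$ with the same constant.

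**Theorem 4.1.** *Let $0<\sigma<1$ and $\varepsilon>0$. The following hold for all sufficiently large $D=1/\omega$, with $M=I$.*

a) *If $n\ge D^{1/\mu+\varepsilon}$, there is an $F\in C^\infty$ satisfying (1.3) for which (1.2) has a nonconstant periodic solution.*

b) *If $n\ge D^{1/\alpha_0+\varepsilon}$, then $F$ can be taken linear, with $z=0$.*

*No tie occurs in the rounding along these cycles.*

*Proof.* It suffices to construct examples of at most the stated orders, since equations $x^{(i)}=0$ can be appended.

a) Shift the random orbit of Theorem 3.4 by an independent time that is uniform modulo $p$. For $y=x$ or $y=w$ and $1\le d\le p/2$, Parseval's identity gives

$$\mathbb E(y_{k+d}-y_k)^2=\frac{8H^2}{p^2}\sum_{\substack{0<j<p/2\\ j\text{ odd}}}\frac{\sin^2(\pi jd/p)}{\sin^2(\pi j/p)}\,\mathbb E|y^\#(j)|^2.$$

The quotient of sines is at least $4d^2/\pi^2$ when $j\le p/(2d)$. So Theorem 3.4 a) yields

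$$m_d:=\mathbb E(x_{k+d}-x_k)^2\ge cH^2(d/p)^{1+\alpha},\qquad\mathbb E(w_{k+d}-w_k)^2\le\rho^2m_d.$$

By Theorem 3.4 c), both squares are always at most $B_d=CH^2(d/p)^{2a}$. Moreover $m_d/B_d\ge cp^{-(1-\alpha+2\eta)}$.

Let the components of $x_k\in\mathbb Z^n$ and $w_k\in\mathbb R^n$ be $n$ independent copies of the shifted orbit. Since $\rho<\sigma$, the multiplicative Chernoff bounds give

$$\Pr\big(\|w_{k+d}-w_k\|\ge\sigma\|x_{k+d}-x_k\|\big)\le2\exp(-cnm_d/B_d).$$

Take $n=\lceil Cp^{1-\alpha+2\eta}\log p\rceil$ with $C$ large. A union bound gives a realization with

$$\|w_k-w_l\|<\sigma\|x_k-x_l\|\qquad(0\le k<l<p). \tag{4.1}$$

In particular the points $x_0,\dots,x_{p-1}$ are distinct. Replace $w_k$ by

$$(1-\delta)w_k+\delta\big(x_k+D(x_{k+1}-x_k)\big). \tag{4.2}$$

For small $\delta>0$ this preserves (4.1) and makes (3.4) strict in every component.

Extend $x_k\mapsto w_k$ by Kirszbraun's theorem, and convolve with a narrow smooth probability density. The resulting map $\psi$ is smooth and has Lipschitz constant $\sigma$. The strict form of (3.4) still holds with $\psi(x_k)$ in place of $w_k$. Hence $x_k$ is a cycle of (1.2) for $F(x)=x-\psi(x)$. By (3.3),

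$$n=D^{(1+\eta)(1-\alpha+2\eta)/\alpha+o(1)}.$$

For $\alpha$ near $\alpha_0$, small $\eta$ and large $D$, this is less than $D^{1/\mu+\varepsilon}$.

b) Take $R=\lceil p^{3\eta}\rceil$ independent orbits $(x^{(i)},w^{(i)})$. Truncating $Y_j$ at $\pm Cj^{-a}\log^2p$ changes its mean by $O(p^{-3})$. By Theorem 3.4 and Hoeffding's inequality,

$$\Pr\Big(\sum_iY_j^{(i)}\le0\Big)\le Rp^{-3}+\exp\big(-cRp^{-2\eta}/\log^4p\big)=o(1/p).$$

So there is a realization for which, in the notation of Section 2,

$$\sum_i|\hat w^{(i)}(\theta)|^2\le\sigma^2\sum_i|\hat x^{(i)}(\theta)|^2\qquad\text{for all }\theta=2\pi j/p. \tag{4.3}$$

The inequality is strict for odd $j$, and both sides vanish for even $j$. The change (4.2) preserves antiperiodicity, so for small $\delta$ it preserves (4.3). We make this change.

Form vectors of order $n=Rp$ from all shifts of all the orbits:

$$x_k=(x^{(i)}_{k+l})_{i,l},\qquad w_k=(w^{(i)}_{k+l})_{i,l}\qquad(1\le i\le R,\ 0\le l<p).$$

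For real numbers $t_0,\dots,t_{p-1}$,

$$\Big\|\sum_kt_kx_k\Big\|^2=p\sum_\theta\Big|\sum_kt_ke^{ik\theta}\Big|^2\sum_i|\hat x^{(i)}(\theta)|^2,$$

and likewise for $w$. By (4.3), $x_k\mapsto w_k$ defines a linear map of norm at most $\sigma$ on the span of the $x_k$. Extend it by zero on the orthogonal complement, call it $B$, and put $F(x)=x-Bx$.

The sequence $x_k$ is a periodic solution of (1.2). It is nonconstant, because (4.3) is strict for $j=1$. Finally $n=D^{(1+\eta)(1+3\eta)/\alpha+o(1)}$, and we choose $\alpha$ and $\eta$ as before. □

The two halves of the analysis now give the main result.

**Theorem 4.2.** *For fixed $0<\sigma<1$ and $n\to\infty$,*

$$\omega_*(n,\sigma)=n^{-\arcsin\sigma/\arccos\sigma+o(1)}.$$

*For affine systems,*

$$n^{-\mu-o(1)}\le\omega_{\rm lin}(n,\sigma)\le n^{-\alpha_0+o(1)}.$$

*Proof.* Theorem 2.3 gives $\omega_{\rm lin}\ge\omega_*\ge c(\alpha,\sigma)\,n^{-\alpha/(1-\alpha)}$ for every $\alpha\in(\alpha_0,1)$. The upper bounds follow from Theorem 4.1, with $D$ chosen to give equality in the condition on $n$. □

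## 5. Some Examples

Some values of the two exponents are:

| $\sigma$ | $0.03$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ |
|---|---|---|---|---|
| $\mu$ | $0.0195$ | $1/2$ | $1$ | $2$ |
| $\alpha_0$ | $0.0191$ | $1/3$ | $1/2$ | $2/3$ |

Take $\sigma=0.03$, which is about the size of the solvability numbers computed in [2], and $n\le10^6$. For $\alpha=0.06$ the right-hand side of (2.8) is less than $23$, whereas $32^{0.94}>25$. So $\omega=1/32$ guarantees termination.

The next two examples show why we fixed the matrix and specified the norm.

*A varying matrix.* Suppose $M$ may be replaced at each step by any $M_k$ satisfying (1.3). If $\sigma^2(n-1)>1$, then no damping factor guarantees termination. To see this, choose $t<D/2$ with $\sigma t\sqrt{n-1}>D/2$, and let $F(x)=x-z$ with $z=(\frac12,t,\dots,t)^T$. Let $e^1$ be the first unit vector, and put

$$M_k^{-1}=I-(-1)^k\,\frac D2\,\frac{e^1(x_k-z)^T}{\|x_k-z\|^2},\qquad x_0=0.$$

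The damped correction has first component $(-1)^k(1+\omega)/2$, and its other components equal $\omega t<\frac12$. The iterates therefore alternate between $0$ and $e^1$, while $\|I-M_k^{-1}\|<\sigma$.

*The maximum norm.* If (1.3) holds in the maximum norm, then $\omega<1/(1+\sigma)$ suffices in every dimension. On a cycle, consider a component with the largest range $L\ge1$. A step $s\ge1$ arriving at its maximum requires the corresponding component of $\psi$ to exceed that maximum by at least $(D-1)s-D/2\ge D/2-1$. The symmetric statement holds at the minimum. Hence $L+D-2\le\sigma L$, which forces $D\le1+\sigma$. So the choice of norm, which is immaterial for the error bounds of [2], is decisive for termination.

The systems that attain the exponent $\mu$ are obtained by interpolation, and we have no bound making their second derivatives small on the scale of the grid. When $F$ is practically affine on that scale, $\omega_{\rm lin}$ is the relevant quantity. Both exponents bounding it in Theorem 4.2 equal $2\sigma/\pi+O(\sigma^2)$. We have not determined its exact exponent.
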